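# A Hardy–Ramanujan Threshold for Typical Weights in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to estimate the weights of a single linear mixture of $m$ separable step functions with values in a known alphabet. The noise is Gaussian, the weights are uniform on the simplex, the sources are least favorable, and $m\to\infty$. Let $N$ be the number of observations on a shortest admissible segment divided by the noise variance. The guarantee of Behr, Holmes and Munk requires $\ln N$ to be at least of order $m$. Under mild conditions on the segment length, we show that the true threshold is $\ln N=4\sqrt{\kappa m\ln m}$. Here $\kappa$ is a partition constant, equal to $(1-1/k)\pi^2/6$ for the alphabet $\{0,\dots,k-1\}$. Below the threshold no estimator has a better sup-norm rate than one that ignores the data. Above it a sieve estimates all weights with superpolynomially small error. We find the limiting success probability in the critical window, and the fraction of weights recoverable below it. These results include the alphabet of all nonnegative integers, whose separation boundary is zero. For $\{0,\dots,k-1\}$, honest confidence regions become small at the same order $\sqrt{m\ln m}$, but need a strictly larger constant.

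## 1 Introduction

This section fixes the model, isolates the separation that the weights need, and outlines the results. Estimators and statistical theorems follow in Section 2. The proofs are collected in a supplement.

### 1.1 The model

We use the statistical blind source separation regression (SBSSR) model of Behr, Holmes and Munk [1], and also allow infinite alphabets. Let $\mathfrak A=\{a_1<a_2<\cdots\}$ have at least two letters, any two of them at least $\gamma>0$ apart. The weights lie in
$$\Omega(m)=\Big\{\omega\in\mathbb R^m:\ 0\le\omega_1\le\dots\le\omega_m,\ \sum_i\omega_i=1\Big\}.$$
After an affine change of the data we may assume $a_1=0$ and $a_2=1$.

Let $\mathcal F_\lambda$ be the class of right-continuous step functions $f:[0,1)\to\mathfrak A^m$ whose segments have length at least $\lambda$ and which are *separable*. The latter means that $f$ takes each of the unit vectors $e_1,\dots,e_m$ as a value.

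*The SBSSR-model.* For $\omega\in\Omega(m)$, $f\in\mathcal F_\lambda$ and $g=\omega^\top f$, one observes
$$Y_j=g((j-1)/n)+\sigma Z_j,\qquad j=1,\dots,n,$$
with independent standard normal $Z_j$. The quantities $\mathfrak A,m,\sigma,\lambda$ are known, and $\mathbf P_{\omega,f}$ denotes the law of the data.

The noise level of an average over a shortest segment is
$$\rho=\sigma/\sqrt{n\lambda}=N^{-1/2}.$$
Unless stated otherwise, limits refer to a fixed alphabet and $m\to\infty$, where $n,\sigma,\lambda$ depend on $m$ and
$$n\lambda\ge3,\qquad \rho\le1,\qquad m\lambda\to0,\qquad \ln(1/\lambda)\le m^2. \tag{1}$$
Separability already forces $m\lambda\le1$, and the last condition leaves room for $e^{m^2}$ segments.

Let $\mu_m$ be the uniform distribution on $\Omega(m)$. A statement holds *for most* $\omega$ if it holds on a set whose $\mu_m$-measure tends to one.

### 1.2 Separation of the weights

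For an alphabet with $k$ letters, the theory in [1] rests on the alphabet separation boundary
$$ASB(\omega)=\min_{a\ne a'\in\mathfrak A^m}|\omega^\top(a-a')|\le \frac{a_k}{k^m-1},$$
where the inequality is the pigeonhole principle. The sample size condition of [1, Theorem 2.7] implies $\rho\le ASB(\omega)$. Whatever the weights are, it therefore requires $\ln(1/\rho)\ge m\ln k-O(1)$.

For the sources this is unavoidable. Let two source vectors differ on a single segment of length $\lambda$, where they take values attaining the minimum above. The two laws are within $ASB(\omega)/\rho$ in total variation, so they cannot be told apart when $k^m\rho\to\infty$.

For the weights the question is open. In simulations with $\omega\sim\mu_3$, their estimation error hardly depended on the ASB [1, Section 4.5.1]. We will see that the relevant quantities are
$$\Delta_i(\omega)=\operatorname{dist}\big(\omega_i,\mathcal L(\omega_1,\dots,\omega_{i-1})\big),\qquad \mathcal L(v_1,\dots,v_l)=\{a^\top v:\ a\in\mathfrak A^l\},$$
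with $\mathcal L(\emptyset)=\{0\}$. Only mixture values of about the size of a single weight matter here, and there are few of those.

To guess their number, note that the small weights are roughly $1/m^2,2/m^2,\dots$, while the largest is about $(m\ln m)/m^2$. So one is counting partitions of the integer $m\ln m$ with multiplicities in $\mathfrak A$. Accordingly, define
$$\psi(t)=\ln\sum_{a\in\mathfrak A}e^{-at},\qquad \kappa=\int_0^\infty\psi(t)\,dt,\qquad s(x)=2\sqrt{\kappa mx}.$$
Then $\kappa=(1-1/k)\pi^2/6$ for $\{0,\dots,k-1\}$. For $\mathbb N_0=\{0,1,\dots\}$ we get $\kappa=\pi^2/6$, and $s(x)$ is the Hardy–Ramanujan exponent [8] for partitions of $mx$.

The following result underlies both the upper and the lower bounds. At resolution $e^{-s(x)}$, the mixture values change abruptly from sparse to dense at the height $x/m$.

**Theorem 1.1 (Sparse and dense mixture values).** *Fix $\eta>0$, and let $x=x_m$ be bounded away from zero with $x=O(\ln m)$. Then for most $\omega$:*

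1. *$\Delta_i(\omega)\ge m^6e^{-s(x)}$ for every $i$ with $m\omega_i\le x-\eta$.*
2. *Every $z\in[(x+\eta)/m,\ m^{-1/2}]$ is within $e^{-s(x)}/m$ of $\omega^\top a$ for some $a\in\mathfrak A^m$ supported on $\{i:m\omega_i\le x+\eta\}$.*

The proof is in Section S2.

### 1.3 Outline of the results

Define the *resolution level* $x^*$ by $e^{-s(x^*)}=\rho$, that is,
$$x^*=\frac{\ln^2(1/\rho)}{4\kappa m}.$$
Weights below $x^*/m$ can be sieved out of the observed levels. Above that height, combinations of the small weights imitate any prescribed level, so the true weights can be hidden among decoys.

One hidden weight does no harm, since the weights sum to one. Hence $\omega$ can be estimated when at most one weight exceeds $x^*/m$, and not otherwise. This gives the threshold $x^*=\ln m$ and a Poisson law in the critical window (Theorem 2.3). When $x^*$ converges, the recoverable fraction of the weights is asymptotically $1-e^{-x^*}$ (Theorem 2.5). An honest confidence region must also exclude atypical weight vectors, and this costs strictly more (Theorem 2.7).

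### 1.4 Related work

The closest results are those of [1] and the minimax theory of Behr and Munk [3] for several mixtures. Both assume a lower bound on the ASB, and [3] keeps $m$ fixed. Reading off the weights in increasing order from noiseless data goes back to Diamantaras and Chassioti [7] for binary alphabets and to Behr and Munk [2] in general. Our sieve is their recursion with a tolerance. Its analysis adapts the induction behind [1, Theorem 1.4].

The second part of Theorem 1.1 is a random subset sum theorem. Lueker [10] showed that the subset sums of $m$ uniform variables on $[-1,1]$ approximate all of $[-1,1]$ to accuracy $e^{-cm}$. Da Cunha et al. [6] simplified his proof, and Lemma S2 borrows the volume growth argument of these papers. Sharp thresholds for integer versions are in [4, 5]. All these results concern targets in the bulk. Ours lie in the extreme lower tail, and the exponent is needed up to $o(\sqrt{m/\ln m})$.

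That honest confidence sets can be much wider than the estimation error is familiar from nonparametric statistics, see Low [9]. In our setting the cause is combinatorial.

## 2 Method and theory

### 2.1 Estimation of the weights

Split the observations into consecutive blocks of $\lfloor n\lambda/3\rfloor$ points, discarding a remainder, and let $\bar Y_l$ be the block means. Put
$$\epsilon=18\rho\sqrt{\ln(1/\lambda)},\qquad \hat{\mathcal V}=\{\bar Y_l:\ |\bar Y_l-\bar Y_{l+1}|\le2\epsilon/3\}.$$
Under (1) we have $\epsilon\le18m\rho$. The set $\hat{\mathcal V}$ estimates the image $\operatorname{Im}(g)$ without locating any change point.

**Lemma 2.1.** *Let $n\lambda\ge3$, $\omega\in\Omega(m)$ and $f\in\mathcal F_\lambda$. With probability at least $1-6\lambda^2$, the Hausdorff distance between $\hat{\mathcal V}$ and $\operatorname{Im}(g)$ is at most $\epsilon$.*

For a parameter $w\in(0,1]$ let $\theta=\epsilon/w$. The *sieve* is defined by
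$$\hat\omega_i=\min\big\{v\in\hat{\mathcal V}:\ \operatorname{dist}(v,\mathcal L(\hat\omega_1,\dots,\hat\omega_{i-1}))>2\theta\big\},\qquad i<m,$$
with $\min\emptyset=0$, and $\hat\omega_m=1-\sum_{i<m}\hat\omega_i$. We take $w=m^{-3}$ except in Remark 2.6.

**Proposition 2.2.** *Let $I<m$. Suppose that $\omega_1\ge w$ and $\Delta_i(\omega)>6\theta$ for all $i\le I$. On the event of Lemma 2.1, $|\hat\omega_i-\omega_i|\le\epsilon$ for all $i\le I$. If $I=m-1$, then also $\|\hat\omega-\omega\|_\infty\le m\epsilon$.*

Both statements are proved in Section S3.

### 2.2 The threshold

For an estimator $\check\omega$ with values in $\mathbb R^m$, define the success probability
$$\Pi(\check\omega,r)=\int\inf_{f\in\mathcal F_\lambda}\mathbf P_{\omega,f}\big(\|\check\omega-\omega\|_\infty\le r\big)\,\mu_m(d\omega).$$
As in [1], the guarantee is uniform over the sources. Put $p(y)=(1+e^{-y})\exp(-e^{-y})$, with $p(-\infty)=0$ and $p(\infty)=1$.

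**Theorem 2.3 (Critical window).** *Assume (1) and $x^*-\ln m\to y\in[-\infty,\infty]$.*

1. *For every sequence of estimators and every $r=o(1/m)$, $\limsup\Pi(\check\omega,r)\le p(y)$.*
2. *The sieve satisfies $\liminf\Pi(\hat\omega,m\epsilon)\ge p(y)$.*

**Remark 2.4 (Interpretation).**

a) (All or nothing) The constant estimator $\int\omega\,d\mu_m$ has sup-norm error $O_P(1/m)$, by Rényi's representation of exponential order statistics and Kolmogorov's inequality. For $y=-\infty$ the data cannot improve this rate. For $y=\infty$ the error is at most $m\epsilon\le\exp(-(2+o(1))\sqrt{\kappa m\ln m})$.

b) (Limit of any improvement) Suppose the ASB condition is replaced by some other condition $\omega\in\Omega'_m$, under which an estimator has error $o(1/m)$ with probability tending to one uniformly. Then $\limsup\mu_m(\Omega'_m)\le p(y)$. The condition of Proposition 2.2 with $I=m-1$ attains this bound.

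Below the threshold the small weights remain accessible. Let
$$\Phi(\check\omega,r)=\int\inf_{f\in\mathcal F_\lambda}\frac1m\sum_{i=1}^m\mathbf P_{\omega,f}\big(|\check\omega_i-\omega_i|\le r\big)\,\mu_m(d\omega).$$
Neighboring weights are typically at distance of order $m^{-2}$, which is the natural scale for $r$.

**Theorem 2.5 (Recoverable fraction).** *Assume (1) and $x^*\to x_\infty\in[0,\infty]$.*

1. *For every sequence of estimators and every $r=o(m^{-2})$, $\limsup\Phi(\check\omega,r)\le1-e^{-x_\infty}$.*
2. *The sieve satisfies $\liminf\Phi(\hat\omega,\epsilon)\ge1-e^{-x_\infty}$.*

Theorems 2.3 and 2.5 are proved in Section S4.

**Remark 2.6 (Infinite alphabets).** For $\mathfrak A=\mathbb N_0$ the ASB, read as an infimum, vanishes. In [1, Section 6] this is taken to rule out such alphabets. Yet both theorems apply, and for the weights there is no obstruction at fixed $m$ either, outside a null set. Indeed, $\min_i\Delta_i(\omega)>0$ off countably many hyperplanes. Fix such an $\omega$, a separable step function $f$ and $\sigma$, and take $\lambda=w=1/\ln n$. Proposition 2.2 then gives $\|\hat\omega-\omega\|_\infty=O_P(\sqrt{\ln n\,\ln\ln n/n})$ as $n\to\infty$.

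### 2.3 Confidence regions for the weights

Call a confidence region *honest at level* $1-\alpha$ if it covers $\omega$ with probability at least $1-\alpha$ whenever $ASB(\omega)>0$ and $f\in\mathcal F_\lambda$. The region of [1] is of this kind. Diameters refer to the sup-norm. Define
$$\hat{\mathcal C}=\Big\{\tilde\omega\in\Omega(m):\ \max_j\operatorname{dist}(\tilde\omega_j,\hat{\mathcal V})\le\epsilon,\ \max_{v\in\hat{\mathcal V}}\operatorname{dist}(v,\mathcal L(\tilde\omega))\le\epsilon\Big\}.$$

**Theorem 2.7 (The cost of honesty).** *Assume (1) and let $\mathfrak A=\{0,\dots,k-1\}$.*

1. *$\hat{\mathcal C}$ is honest at level $1-6\lambda^2$. If $\ln(1/\rho)\ge(1+\eta)\pi\sqrt{2m\ln m/3}$ for a fixed $\eta>0$, then for most $\omega$*
$$\inf_{f\in\mathcal F_\lambda}\mathbf P_{\omega,f}\big(\operatorname{diam}\hat{\mathcal C}\le4\epsilon\big)\ge1-6\lambda^2.$$
2. *There is $c=c(k)>0$ such that, if $x^*\le(1+c)\ln m$, every region $\mathcal C$ that is honest at level $1-\alpha$ satisfies, for most $\omega$,*
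$$\sup_{f\in\mathcal F_\lambda}\mathbf P_{\omega,f}\Big(\operatorname{diam}\mathcal C\ge\frac{\ln m}{3m}\Big)\ge1-2\alpha-\frac2m.$$

At $x^*=(1+c)\ln m$, most weight vectors are thus estimated with superpolynomially small error. For unfavorable sources, every honest region is nevertheless as wide as the largest weight, up to a constant. The proof is in Section S5.

## 3 Conclusion and discussion

The ASB governs uniform recovery of the sources, but not that of typical weights. For these, the requirement $\ln(n\lambda/\sigma^2)\gtrsim m$ of [1] can be lowered to $4\sqrt{\kappa m\ln m}$ and no further.

The thresholds are asymptotic in $m$ and are not meant as approximations for a handful of sources. The lower bounds use least favorable sources, and a stochastic model for the sources may change the answer. For honest regions we have not found the exact constant. By Theorem 2.7, the analogue of $\kappa$ lies between $(1+c)(1-1/k)\pi^2/6$ and $\pi^2/6$.

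## Supplement: proofs

### S1 Preliminaries

We write "w.h.p." for "with probability tending to one", and $|B|$ for the Lebesgue measure of a Borel set or the size of a finite set. In asymptotic arguments, inequalities are asserted for large $m$.

Let $E_1,\dots,E_m$ be independent standard exponentials with sum $\Sigma$. The sorted vector $E/\Sigma$ has law $\mu_m$. W.h.p.
$$|\Sigma/m-1|\le m^{-1/3},\qquad \min_iE_i\ge2m^{-2},\qquad\max_iE_i\le1.1\ln m. \tag{2}$$
On this event $\omega_1\ge m^{-3}$ and $\max_i|mE_i/\Sigma-E_i|=o(1)$. Hence $R_t=\#\{i:m\omega_i>t\}$ satisfies, for fixed $y\in\mathbb R$ and $t>0$,
$$R_{\ln m+y}\Rightarrow\operatorname{Poisson}(e^{-y}),\qquad R_t/m\to e^{-t}\ \text{ in probability}. \tag{3}$$

Let $h=m^{-3}$ and $\bar E_i=h\lceil E_i/h\rceil$. Given $\bar E$, the $E_i$ are independent with densities at most $2/h$.

**Lemma S1 (Counting).** *Let $x,\eta$ be as in Theorem 1.1, and let $G$ be a deterministic set of at least $m-6m^{0.9}$ indices. W.h.p.*
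$$\#\{a\in\mathfrak A^G:a\cdot E\le x-\eta\}\le e^{s(x)-m^{0.45}},\qquad \#\{a\in\mathfrak A^G:a\cdot\bar E\le x+\eta\}\ge e^{s(x)+m^{0.45}}.$$

*Proof.* We have $0\le\psi(t)\le\ln(1+e^{-t}/(1-e^{-\gamma t}))$, so $\psi$, $t\psi$ and $\psi^2$ are integrable. Put
$$\Psi(\beta)=\ln\sum_{a\in\mathfrak A^G}e^{-\beta a\cdot E}=\sum_{i\in G}\psi(\beta E_i).$$
Each summand has mean $\beta^{-1}\int\psi(t)e^{-t/\beta}dt=\kappa/\beta+O(\beta^{-2})$ and variance $O(1/\beta)$. For any deterministic $\beta\gtrsim\sqrt{m/\ln m}$, Chebyshev's inequality therefore gives, w.h.p.,
$$|\Psi(\beta)-\kappa m/\beta|\le m^{0.41}. \tag{4}$$
With $\beta=\sqrt{\kappa m/x}$, the first count is at most
$$e^{\beta(x-\eta)+\Psi(\beta)}\le e^{s(x)-\beta\eta+m^{0.41}},$$
which proves the upper bound.

For the lower bound put
$$x'=x+\eta/2,\quad \beta=\sqrt{\kappa m/x'},\quad v=\beta x'=\kappa m/\beta,\quad \zeta=(\ln m)^{-2},\quad x_\pm=(1\pm3\zeta)x'.$$
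Apply (4) at $\beta$ and at $(1\pm\zeta)\beta$. The sum $\sum_ae^{-\beta a\cdot E}$ is at least $e^{v-m^{0.41}}$. Its parts over $a\cdot E>x_+$ and over $a\cdot E<x_-$ are at most
$$e^{-\zeta\beta x_++\Psi((1-\zeta)\beta)}\qquad\text{and}\qquad e^{\zeta\beta x_-+\Psi((1+\zeta)\beta)},$$
respectively. Both are at most $\exp(v(1-\zeta^2)+m^{0.41})$.

Since $\zeta^2v\gg m^{0.41}$, the range $[x_-,x_+]$ carries at least half of the sum. Each term there is at most $e^{-(1-3\zeta)v}$, so
$$\#\{a:a\cdot E\le x_+\}\ge\tfrac12\exp\big(s(x')-3\zeta v-m^{0.41}\big).$$
By concavity $s(x')\ge s(x)+\beta\eta/2$, while $\zeta v=O(\beta/\ln m)$. The right side therefore exceeds $e^{s(x)+m^{0.45}}$. Finally, (2) gives $a\cdot\bar E\le(1+1/m)x_+\le x+\eta$ for all these $a$. ∎

Put $\ell=m^{-0.1}$. A *reserve* is a deterministic set of $3\lfloor m^{0.9}\rfloor$ indices. Its *sum set* $\mathcal S$ consists of the subset sums of those $E_i$ in the reserve that are at most $2\ell$.

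**Lemma S2 (Filling).** *Fix $C\ge1$ and $\eta>0$. Let $0\le x\le C\ln m$, and let $B\subset[-1,x]$ be a deterministic Borel set with $|B|\ge m^{-C}$. There is an event $A$, of probability $1-o(1)$ uniformly in $x$ and $B$, such that*
$$\mathbf P\big(A\cap\{z\notin B+\mathcal S\}\big)\le\exp(-m^{0.6})\qquad\text{for all }z\in[x+\eta,2\sqrt m].$$

*Proof.* Split the reserve into three equal parts.

*Growth.* Start with $B'=B$. While $|B'|<\ell/8$, inspect the next variable $E_i$ of the first part. If $E_i\le\ell$ and $|B'\cap(B'+E_i)|\le|B'|/2$, replace $B'$ by $B'\cup(B'+E_i)$.

The exponential density is at most one, so the expected overlap is at most $|B'|^2$. Given the past, an inspection thus succeeds with probability at least $\ell/2-2|B'|\ge\ell/4$. A success multiplies $|B'|$ by at least $3/2$, so at most $K=\lceil3C\ln m\rceil$ successes are needed. The expected number of inspections is at most $4K/\ell=o(m^{0.9})$.

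W.h.p. the process therefore ends with $|B'|\ge\ell/8$ and $B'\subset[-1,x+K\ell]$. By pigeonhole there is $z_0\in[-1,x+K\ell]$ such that $B''=B'\cap[z_0,z_0+\ell]$ has measure $\gtrsim\ell^2/\ln m$. In particular $|B''|\ge2m^{-1/4}$.

*Translation.* W.h.p. the variables of the second part that lie in $[\ell/2,\ell]$ have a total $\gtrsim m^{0.7}$. Their partial sums then meet every closed interval of length $\ell$ in $[0,2\sqrt m+1]$. Let $A$ be the event that this holds and the growth step succeeded. On $A$, for given $z$, choose a partial sum $z'$ with $z-z'\in[z_0+\ell,z_0+2\ell]$.

*Hitting.* The set $z-z'-B''$ lies in $[0,2\ell]$, where the exponential density is at least $1/2$. Each variable of the third part hits it with probability at least $m^{-1/4}$, and one hit gives $z\in B+\mathcal S$. All of them miss with probability at most $\exp(-\lfloor m^{0.9}\rfloor m^{-1/4})$. ∎

### S2 Proof of Theorem 1.1

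*Part 1.* Let $u=2m^7e^{-s(x)}$ and
$$\mathcal T_i=\{a\in\mathfrak A^m:\ a_i=0,\ a\cdot E\le x-\eta/4\}.$$
If (2) holds and the assertion fails, then $|E_i-a\cdot E|\le u$ for some $i$ and some $a\in\mathcal T_i$. By Lemma S1, w.h.p. all $\mathcal T_i$ have at most $T=e^{s(x)-m^{0.45}}$ elements.

The set $\mathcal T_i$ and the corresponding sums are independent of $E_i$. So the probability that $|\mathcal T_i|\le T$ and $E_i$ is within $u$ of one of these sums is at most $2uT$. Since $2muT\to0$, the claim follows.

*Part 2.* Set one reserve aside and let $G$ contain the other indices. Put
$$u=e^{-s(x)}/4,\qquad \mathcal T=\{a\in\mathfrak A^G:a\cdot\bar E\le x+\eta/4\},\qquad T=|\mathcal T|.$$
The set $\mathcal T$ depends only on $\bar E$, and $uT\ge1$ w.h.p. by Lemma S1. Condition on such an $\bar E$ and define
$$F(z)=\sum_{a\in\mathcal T}\mathbf 1\{|z-a\cdot E|\le u\},\qquad B=\{F>0\}\subset[-1,x+\eta/3].$$
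Then $\int F=2uT$. For $a\ne a'$ the conditional density of $(a-a')\cdot E$ is at most $2/(\gamma h)$, so
$$\mathbf E\Big[\int F^2\,\Big|\,\bar E\Big]\le2uT+\frac{8u^2T^2}{\gamma h}=O(u^2T^2/h).$$
By Markov's inequality, $\int F^2=O(m^4u^2T^2)$ w.h.p. The Cauchy–Schwarz inequality then gives
$$|B|\ge\Big(\int F\Big)^2\Big/\int F^2\ge m^{-5}.$$

Now condition on $(E_i)_{i\in G}$ and apply Lemma S2 to the points of a grid of mesh $u$ in $[x+\eta/2,2\sqrt m]$. There are $\exp(O(\sqrt{m\ln m}))$ of them, so w.h.p. all lie in $B+\mathcal S$. Every point of this interval is then within $2u$ of some $a\cdot E$ with $a\in\mathfrak A^m$. Nonzero letters are at least one, so only variables $E_i\le x+\eta/2$ occur in these sums. Divide by $\Sigma$ and use (2). ∎

### S3 Proofs of Lemma 2.1 and Proposition 2.2

*Proof of Lemma 2.1.* A block has at least $n\lambda/6$ points. So there are at most $6/\lambda$ blocks, and each mean has variance at most $6\rho^2$. A block mean deviates from its expectation by more than $\epsilon/3$ with probability at most $\lambda^3$. With probability at least $1-6\lambda^2$, none does.

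Every segment of $f$ contains at least three block lengths of design points, hence two adjacent blocks. The value of $g$ on it is therefore within $\epsilon/3$ of $\hat{\mathcal V}$.

Conversely, two adjacent blocks meet at most two segments, so one of them lies inside a single segment. Every element of $\hat{\mathcal V}$ is therefore within $2\epsilon/3+\epsilon/3$ of $\operatorname{Im}(g)$. ∎

*Proof of Proposition 2.2.* We may assume $I\ge1$. Then $\epsilon\le\theta<1/6$, because $\Delta_1=\omega_1\le1$. Let $i\le I$ and suppose the claim holds for all smaller indices. For $a\in\mathfrak A^{i-1}$, the sums $z=\sum_{j<i}a_j\omega_j$ and $\hat z=\sum_{j<i}a_j\hat\omega_j$ satisfy
$$|\hat z-z|\le\epsilon\sum_ja_j\le\theta z. \tag{5}$$

Take $v\in\hat{\mathcal V}$ with $v<\omega_i-\epsilon$. It is within $\epsilon$ of a mixture value $z<\omega_i$, and such a value involves only $\omega_1,\dots,\omega_{i-1}$. By (5), $|v-\hat z|\le\epsilon+\theta\le2\theta$. So the sieve discards $v$.

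By separability some $v^*\in\hat{\mathcal V}$ is within $\epsilon$ of $\omega_i$. Suppose it were discarded, so that $|v^*-\hat z|\le2\theta$ for some $a$. Then $z\le(1+3\theta)/(1-\theta)\le2$ by (5), and hence $|\omega_i-z|\le5\theta$. This contradicts $\Delta_i>6\theta$.

Thus $\omega_i-\epsilon\le\hat\omega_i\le v^*\le\omega_i+\epsilon$. The last assertion follows from $\sum_i\omega_i=1$. ∎

### S4 Proofs of Theorems 2.3 and 2.5

*The sieve.* Let $x\le x^*$ be as in Theorem 1.1. Then
$$6\theta\le108m^4\rho<m^6e^{-s(x)}.$$
For most $\omega$, Proposition 2.2 therefore applies with $I=\min(m-1,m-R_{x-\eta})$. The event of Lemma 2.1 has probability tending to one, uniformly in $\omega$ and $f$.

For Theorem 2.3 take $x=\ln m+y'$ with a finite $y'<y$. By (3), $\mu_m(R_{x-\eta}\le1)\to p(y'-\eta)$. For Theorem 2.5 take constants $0<\eta<x<x_\infty$, so that $I/m\to1-e^{-(x-\eta)}$. Letting $\eta\downarrow0$ and $y'\uparrow y$, or $x\uparrow x_\infty$, proves part 2 of both theorems. The cases $y=-\infty$ and $x_\infty=0$ are trivial.

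*Decoys.* Now let $x\ge x^*$ be as in Theorem 1.1, put $t=x+\eta$, and fix $J\ge2$. Draw $\omega\sim\mu_m$. Call a weight *small* if it is at most $t/m$, and *large* otherwise. Let $\mathcal G$ be the $\sigma$-field generated by the small weights.

This $\sigma$-field determines $R=R_t$ and the excess $X=\sum_i(\omega_i-t/m)_+$. Given $\mathcal G$, the large weights are the sorted values of $t/m+XD_l$, where $(D_1,\dots,D_R)$ is uniform on the simplex.

Let $\omega^1,\dots,\omega^J$ be conditionally independent copies of $\omega$ given $\mathcal G$. Each has law $\mu_m$. For $R\ge2$ each $D_l$ has density at most $R-1$. A union bound over $l$ gives
$$\mathbf P\big(|\omega_i^1-\omega_i^2|\le2r\,\big|\,\mathcal G\big)\le\frac{4rR^2}{X}\qquad\text{for } i>m-R,\ R\ge2. \tag{6}$$

Build a step function $g^*$ with one segment of length $\lambda$ for each small weight and for each large weight of each copy. On its segment, $g^*$ equals that weight. On the rest of $[0,1)$ it is zero. There is room for this because $m\lambda\to0$.

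W.h.p. part 2 of Theorem 1.1 holds, and all weights of all copies are at most $m^{-1/2}$. On this event define $f^j\in\mathcal F_\lambda$ as follows.

- On the segment of a weight of $\omega^j$, it is the corresponding unit vector.
- On the segment of a large weight of another copy, it is a vector supported on the small weights whose mixture value is within $e^{-s(x)}/m\le\rho/m$ of that weight.
- Elsewhere it is zero.

The mixture $(\omega^j)^\top f^j$ differs from $g^*$ at no more than $2Jmn\lambda$ design points. Let $Q$ be the law of the data with mean function $g^*$. Pinsker's inequality gives
$$\operatorname{TV}(\mathbf P_{\omega^j,f^j},Q)\le\frac{\sqrt{2Jmn\lambda}}{2\sigma}\cdot\frac\rho m\le\sqrt{J/m}\qquad\text{for all }j. \tag{7}$$

*Lower bound in Theorem 2.3.* We may assume $y<\infty$. Take $x=\ln m+y'$ with a finite $y'>y$, and let $\phi$ be the integrand in $\Pi(\check\omega,r)$.

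If the numbers $\omega_m^j$ are pairwise more than $2r$ apart, the events $\{\|\check\omega-\omega^j\|_\infty\le r\}$ are disjoint. Then (7) gives $J^{-1}\sum_j\phi(\omega^j)\le1/J+\sqrt{J/m}$. Taking expectations,
$$\Pi(\check\omega,r)\le\mathbf P(R\le1)+J^2\,\mathbf P\big(R\ge2,\ |\omega^1_m-\omega^2_m|\le2r\big)+\frac1J+o(1).$$
By (3), $R$ is tight and $m\omega_m-t$ has a continuous limit law. On $\{R\ge2\}$ we have $mX\ge m\omega_m-t>0$, so $R^2/(mX)=O_P(1)$ there. As $mr\to0$, (6) and bounded convergence show that the second term vanishes. The first tends to $p(y'+\eta)$. Let $J\to\infty$, $\eta\downarrow0$ and $y'\downarrow y$.

*Lower bound in Theorem 2.5.* We may assume $x_\infty<\infty$. Take a constant $x>x_\infty$. Let $M$ count the indices $i>m-R$ for which two of the numbers $\omega_i^j$ are within $2r$ of each other. For every other $i>m-R$, the events $\{|\check\omega_i-\omega_i^j|\le r\}$, $j\le J$, are disjoint. By (7),
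$$\Phi(\check\omega,r)\le\mathbf E\,\frac{m-R+M}{m}+\frac1J+o(1).$$
By (3), $X\ge R_{t+1}/m\to e^{-t-1}$ in probability. Since $m^2r\to0$, (6) gives $\mathbf EM/m\to0$. Hence $\limsup\Phi(\check\omega,r)\le1-e^{-t}+1/J$. Let $J\to\infty$ and $t\downarrow x_\infty$. ∎

### S5 Proof of Theorem 2.7

*Part 1.* On the event of Lemma 2.1 we have $\omega\in\hat{\mathcal C}$, which proves honesty.

Apply Theorem 1.1 to the alphabet $\mathbb N_0$ with $x=(1+\eta)^2\ln m$. For most $\omega$, all $\Delta_i$ computed with that alphabet are at least $m^6\rho$. It follows that
$$|\omega_i-\omega^\top d|\ge m^6\rho\qquad\text{for all }i\text{ and all }d\in\mathbb N_0^m\setminus\{e_i\}. \tag{8}$$
Indeed, if $d$ is supported below $i$, the difference is at least $\Delta_i$. If $d_j\ge1$ for some $j>i$, it is at least $\omega_j-\omega_i\ge\Delta_j$. If $d_i\ge1$, it is at least $\omega_1=\Delta_1$.

On the event of Lemma 2.1 take $\tilde\omega\in\hat{\mathcal C}$. There are $b^j,c^i\in\mathfrak A^m$ with
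$$|\tilde\omega_j-\omega^\top b^j|\le2\epsilon,\qquad|\omega_i-\tilde\omega^\top c^i|\le2\epsilon.$$
The vector $d^i=\sum_jc^i_jb^j\in\mathbb N_0^m$ satisfies $|\omega_i-\omega^\top d^i|\le2\epsilon(1+mk)<m^6\rho$. By (8), $d^i=e_i$, so $b^{j(i)}=e_i$ for some $j(i)$.

The map $i\mapsto j(i)$ is injective, hence a permutation, and $|\tilde\omega_{j(i)}-\omega_i|\le2\epsilon$. Sorting does not increase sup-norm distances. Thus $\|\tilde\omega-\omega\|_\infty\le2\epsilon$.

*Part 2.* We replace two large weights by a small one and a very large one. The new small weight is a sum of existing weights. It enlarges the supply of combinations enough to imitate both removed weights.

*Step 1: counting pairs.* Let
$$\mathfrak W=\mathfrak A^2\cup\big(\mathfrak A^2+(1,1)\big).$$
This set has $k^2+2k-1$ points, at most $k+1$ of them on any line. Put $\nu=|\mathfrak W|/(k+1)$. Then $\nu>k$ and $|\mathfrak W|\ge\nu^2$.

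Set two reserves aside and let $G$ contain the other indices. Write $L=\ln m$. For a constant $\xi>0$ with $k\xi^2\le1/8$, define $x_0=(1-4k\xi^2)L$ and
$$H=\{i\in G:\bar E_i\le\xi\sqrt{L/m}\},\qquad \mathcal T_0=\{a\in\mathfrak A^{G\setminus H}:a\cdot\bar E\le x_0+1\}.$$
W.h.p. $\tfrac12\xi\sqrt{mL}\le|H|\le2\xi\sqrt{mL}$. Lemma S1 gives $T_0:=|\mathcal T_0|\ge k^{-|H|}e^{s(x_0)}$ w.h.p. Hence
$$\ln\big(\nu^{|H|}T_0\big)\ge s(L)+\Big(\frac\xi2\ln\frac\nu k-8k\sqrt\kappa\,\xi^2\Big)\sqrt{mL}.$$
Fix $\xi$ so small that the bracket is positive. There is then a constant $c\in(0,1/4)$ such that, with $x=(1+c)L$ and $u=e^{-s(x)}/4$, w.h.p.
$$\nu^{|H|}T_0\ge1/u. \tag{9}$$

*Step 2: a planar set of polynomial measure.* Condition on an $\bar E$ with these properties. Let $\mathcal T$ be the set of $2\times|G|$ matrices whose columns in $H$ lie in $\mathfrak W$ and whose two rows, restricted to $G\setminus H$, lie in $\mathcal T_0$. By (9), $T:=|\mathcal T|=|\mathfrak W|^{|H|}T_0^2\ge u^{-2}$. Put
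$$F(z)=\sum_{d\in\mathcal T}\mathbf 1\{\|z-dE\|_\infty\le u\},\qquad B=\{F>0\}\subset\mathbb R^2.$$
The columns in $H$ contribute at most $2k\xi^2L$ to either coordinate of $dE$. So $B\subset[-1,t-1]^2$, where $t=(1-k\xi^2)L+1$.

We have $\int F=4u^2T$. The conditional expectation of $\int F^2$ is a sum over pairs $(d,d')$, which we split by the rank of the integer matrix $d-d'$.

- *Rank 0.* These pairs contribute $4u^2T\le4u^4T^2$ in total.
- *Rank 1.* One row is nonzero, so each pair contributes at most $16u^3/h$. The columns of $d-d'$ share one of at most $(2k+1)^2$ directions. Given $d$ and the direction, there are at most $(k+1)^{|H|}$ choices for $d'$ on $H$. Off $H$, one row of $d'$ determines the other, which leaves at most $T_0$ choices. By (9), $(k+1)^{|H|}T_0\le uT$. The total is $O(u^4T^2/h)$.
- *Rank 2.* Some $2\times2$ minor is at least one in absolute value, so $(d-d')E$ has density at most $4/h^2$. Each pair contributes at most $64u^4/h^2$.

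The sum is $O(u^4T^2/h^2)$. As in Section S2, the Markov and Cauchy–Schwarz inequalities give $|B|\ge m^{-8}$ w.h.p.

*Step 3: reaching two weights.* Fix $(z_1,z_2)\in[t,2\sqrt m]^2$ and condition on such a $B$. Let $\mathcal S_1,\mathcal S_2$ be the sum sets of the reserves, and let $B_v$ be the horizontal section of $B$ at height $v$.

By Fubini's theorem, the heights with $|B_v|\ge m^{-9}$ have measure at least $2m^{-9}$. For each of them Lemma S2 gives $\mathbf P(z_1\notin B_v+\mathcal S_1)=o(1)$, uniformly. By Markov's inequality, the set $\{v:z_1\in B_v+\mathcal S_1\}$ has measure at least $m^{-9}$ w.h.p. Applying Lemma S2 to this set and the second reserve gives $(z_1,z_2)\in B+\mathcal S_1\times\mathcal S_2$ w.h.p.

By the definition of $\mathfrak W$, there are then $b\in\{0,1\}^m$ and $c^1,c^2\in\mathfrak A^m$, all supported on $\{i:E_i\le t\}$, such that
$$b\cdot E\le L/4,\qquad|z_l-(b+c^l)\cdot E|\le u\quad(l=1,2). \tag{10}$$
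Here $b$ is supported on $H$, which gives the first inequality. The probability that such vectors exist tends to one uniformly in $(z_1,z_2)$.

Their existence depends only on the variables $E_i\mathbf 1\{E_i\le t\}$. Given these, the variables exceeding $t$ are independent copies of $t+\operatorname{Exp}(1)$, and w.h.p. there are at least two. Let $i_1,i_2$ be their first two indices. Then w.h.p. (10) can be satisfied with $z_l=E_{i_l}$.

*Step 4: two indistinguishable mixtures.* Replace $E_{i_1},E_{i_2}$ by
$$U=b\cdot E,\qquad V=E_{i_1}+E_{i_2}-U.$$
Dividing by $\Sigma$ and sorting gives $\tilde\omega\in\Omega(m)$. By (2) and (10), $1.5L\le V\le2.2L$. Hence $\|\tilde\omega-\omega\|_\infty\ge0.4L/\Sigma>L/(3m)$.

Use $m+2$ segments of length $\lambda$, one for each of the levels $E_i/\Sigma$, $U/\Sigma$ and $V/\Sigma$, and set all sources to zero elsewhere. Each of the two weight vectors uses unit vectors on the segments of its own weights. The remaining segments are filled as follows.

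- Under $\omega$, the level $U/\Sigma$ is produced exactly by $b$. The level $V/\Sigma$ is produced up to $e^{-s(x)}/m$ by part 2 of Theorem 1.1.
- Under $\tilde\omega$, the level $E_{i_l}/\Sigma$ is produced up to $u/\Sigma$ by $c^l$, together with the letter $1$ on the weight $U/\Sigma$.

This defines $f,\tilde f\in\mathcal F_\lambda$. Since $x^*\le x$, the two mixtures differ by at most $\rho/m$, and only on three segments. Pinsker's inequality gives
$$\operatorname{TV}(\mathbf P_{\omega,f},\mathbf P_{\tilde\omega,\tilde f})\le\frac{\sqrt6}{2m}<\frac2m.$$

Weight vectors with positive ASB are dense in $\Omega(m)$. We may therefore perturb $\tilde\omega$ so that $ASB(\tilde\omega)>0$ while both strict inequalities persist. Also $ASB(\omega)>0$ almost surely. Honesty at both points now gives
$$\mathbf P_{\omega,f}(\omega\in\mathcal C,\ \tilde\omega\in\mathcal C)\ge1-2\alpha-2/m,$$
and on this event $\operatorname{diam}\mathcal C\ge\ln m/(3m)$. ∎
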